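# Fractional acceleration of average block nonlinear Kaczmarz methods under the tangential cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Landweber iteration needs about $\kappa^2$ steps per digit on a system with condition number $\kappa$. For linear systems, momentum lowers this to $\kappa$. We ask how much of the gain survives for nonlinear systems that satisfy only the tangential cone condition. For every cone constant $0<\eta<1$, the optimal exponent of $\kappa$ for deterministic momentum methods lies strictly between 1 and 2. It is $1+\Theta(\eta)$ as $\eta\to0$ and tends to 2 as $\eta\to1$. Under range invariance with constant $\nu<1/\sqrt2$, it equals $\pi/(\pi-2\arcsin\nu)$. The upper bounds come from an average block Kaczmarz method with greedy blocks and $O(\log\kappa)$ momentum vectors, whose radius of convergence is independent of $\kappa$. We also construct smooth systems on which neither exact line searches nor randomization restore the exponent 1.

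## 1. Introduction

We study the iterative solution of
$$F(x)=0,\qquad F=(F_1,\dots,F_m)^T,\quad x\in\mathbb R^n .\tag{1.1}$$
Throughout, $F$ is continuously differentiable on a closed ball $B_\rho(x_*)$ around a solution $x_*$. We write $A=F'(x_*)$ and scale $F$ so that the nonzero singular values of $A$ lie in $[1/\kappa,1]$.

The nonlinear Kaczmarz method [2] uses one equation per step. The average block method [3] combines the equations in a block $J$ without forming a pseudoinverse. Ding, Wang and Zou [1] add momentum to it; see also [4]. With their weights the iteration is
$$x_{k+1}=x_k-\alpha_k\,g(x_k)+\beta_k(x_k-x_{k-1}),\qquad g(x)=F_J'(x)^TF_J(x),\tag{1.2}$$
where $J$ is chosen greedily and $\alpha_k,\beta_k$ adaptively. For the *full block* $J=\{1,\dots,m\}$, the vector $g$ is the Landweber direction.

The standard assumption for such methods is the tangential cone condition [5],
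$$\|F(\tilde x)-F(x)-F'(x)(\tilde x-x)\|\le\eta\,\|F(\tilde x)-F(x)\|,\qquad x,\tilde x\in B_\rho(x_*).\tag{TC}$$
Kaczmarz papers, including [1], impose it on each $F_i$ separately. We call this stronger assumption (CC); it implies (TC) for every subsystem $F_J$. We also consider the uniform version of the range invariance condition of [5],
$$F'(x)=R_xA,\qquad \|R_x-I\|\le\nu,\qquad x\in B_\rho(x_*).\tag{RI}$$

Momentum is very effective in the experiments of [1]. The acceleration theorems there assume that the block condition numbers stay below a fixed constant, and they restrict angles along the trajectory. They therefore do not describe the dependence on $\kappa$. Two-point, heavy ball and Anderson methods are known to converge under (TC) [6, 7, 8], but the step counts known to us remain of Landweber order. For example, [8, Theorem 3.10] gives $O(\delta^{-2})$ steps for a residual of order $\delta$.

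Faster rates are available under additional smoothness [9], or when a frozen Jacobian may be applied to arbitrary vectors, as in Newton–CG [10]. The lower bounds of [11] count complete linearizations and assume a Lipschitz Jacobian. For (1.2) under (TC), we know of no lower bound beyond the order $\kappa$ inherited from linear systems [12].

This leaves two questions. (i) Can momentum lower the exponent 2 under the cone condition alone? (ii) Can any choice of parameters reach the exponent 1? We show that the answers are yes and no.

A *span method* produces iterates with
$$x_{k+1}\in x_0+\operatorname{span}\{g(x_0),\dots,g(x_k)\}.\tag{1.3}$$
It is *deterministic* if $x_{k+1}$ is a function of $x_0$, the class parameters, and $F(x_j),F'(x_j)$ for $j\le k$. For a class of systems, let $p_*$ be the infimum of all $p$ with the following property: some deterministic span method with full blocks reduces the distance to the solution set by any factor $\epsilon\in(0,1)$ in $C\kappa^p\log(2/\epsilon)$ steps whenever $\|x_0-x_*\|\le\epsilon_0\rho$. Here $C$ and $\epsilon_0>0$ must be independent of $\kappa,m,n$. Put
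$$p(\varphi)=\frac{\pi}{\pi-\varphi},\qquad \varphi_+(\eta)=\min\Big\{3\arcsin\eta,\ \arccos\frac{(1-\eta)^2}{(1+\eta)^2}\Big\}<\frac\pi2 .$$

**Theorem 1.1.** *Let $0<\eta<1$ and $0<\nu<1/\sqrt2$. Then*
$$\begin{aligned}
\text{under (RI):}&\quad p_*=p(2\arcsin\nu),\\
\text{under (TC):}&\quad p(\arcsin\eta)\le p_*\le p(\varphi_+(\eta)),\\
\text{under (CC):}&\quad p(\arcsin(2\eta/\pi))\le p_*\le p(\varphi_+(\eta)).
\end{aligned}$$
*In particular, $1<p_*<2$ in all three cases.*

We prove more than this in both directions.

- The upper bound extends to greedy blocks and to rank-deficient Jacobians. Without any bound on $\kappa$, it gives the residual rate $k^{-1/p}$ in place of $k^{-1/2}$ (Theorem 3.6).
- Under (TC), an exponent larger than 1 is forced by a single smooth system on which *every* sequence (1.3) is slow. The same bound holds for randomized algorithms that see exact residual norms and gradients (Theorem 4.2).

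Several tools are borrowed. The power-law memory kernel and its approximation by exponentials are those of Yarotsky's corner gradient descent for stochastic quadratic problems [13]; related schemes appear in [14, 15]. The anchoring term follows Scherzer [16], and our stability estimate is a small-gain argument [17]. Lemma 4.1 is a classical Bernstein–Walsh estimate, of the kind used for games in [18]. The random embedding in Theorem 4.2 is standard [19]. The new ingredients are the local reduction of the cone condition to an angle condition, the resulting nonlinear convergence theory, and the construction of systems whose exact gradients generate the Krylov spaces of a nonsymmetric matrix.

Section 2 describes the method and Section 3 proves its convergence. Section 4 constructs the worst-case systems, and Section 5 lists what remains open.

## 2. The average block nonlinear Kaczmarz method with fractional momentum

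### 2.1. General framework

Fix $\vartheta\in(0,1]$. We allow any block rule that satisfies
$$\|F_J(x)\|^2\ge\vartheta\,\|F(x)\|^2 .\tag{2.1}$$
For example, one may collect the largest residuals until (2.1) holds. The threshold rule of [1], $J=\{i:F_i^2\ge\theta\max_jF_j^2\}$, satisfies (2.1) with $\vartheta=1/(1+(m-1)\theta)$.

**Remark 2.1.** A fixed threshold $\theta>0$ admits no rate independent of $m$, even when $\kappa=1$. Let $F(x)=x-b$ and $x_0=0$. Let $b$ consist of $L$ groups, the $j$th having $M^j$ entries equal to $M^{-j/2}$, where $M>1/\theta$ is an integer. If $x$ is supported on the first $k$ groups, its block lies in the first $k+1$. Every span method therefore has $\|x_k-b\|^2\ge(1-k/L)\|b\|^2$. This is why we state upper bounds in terms of $\vartheta$ and lower bounds for full blocks.

### 2.2. Fractional momentum

Given a target exponent $p\in(1,2)$, put $s=2/p$ and $\gamma=s-1\in(0,1)$. The method uses constants $c,\tau>0$, $q>1$, $H\ge q$ and $K\ge2$, which are fixed in Section 3. For an integer $N$, and for each $j\in\mathbb Z$ with $1/(HN)\le q^j\le H$, define
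$$t_j=q^j,\qquad w_j=\frac{\sin\pi\gamma}{\pi}\int_{t_j}^{qt_j}t^{-\gamma}\,dt .\tag{2.2}$$

**Algorithm 1.** $\operatorname{Stage}(y,\bar x,\mu)$, with starting point $y$, anchor $\bar x$ and $\mu\in(0,1]$.

1. Set $N=\lceil K\mu^{-p}\rceil$, $x_0=y$, and $v^{(j)}=0$ for all $j$ in (2.2).
2. For $k=0,\dots,N-1$, choose a block satisfying (2.1) and compute
$$h_k=c\,g(x_k)+\mu^2(x_k-\bar x),\qquad v^{(j)}\leftarrow\frac{v^{(j)}+h_k}{1+t_j},\qquad x_{k+1}=x_k-\tau\sum_jw_jv^{(j)}.$$
3. Return $(x_0+\dots+x_{N-1})/N$.

**Algorithm 2.** Input: an initial guess $x_0$ and a bound $\kappa\le\infty$.

1. Set $\bar x=y=x_0$.
2. For $\mu=1,\frac12,\frac14,\dots$, set $y\leftarrow\operatorname{Stage}(y,\bar x,\mu)$. Leave this loop after the first stage with $\mu\kappa\sqrt K\le1$.
3. Set $\bar x=y$ and return to step 2.

**Remark 2.2.** Algorithm 2 is a span method. Each step needs one residual, one block direction and $O(\log N)$ vector updates. For finite $\kappa$ it stores $O(\log(2\kappa))$ vectors.

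## 3. Convergence analysis

The analysis uses only the following property of the block directions.

**Hypothesis 3.1 (angle $\varphi$).** There are $\varphi\in[0,\pi/2)$, $c>0$ and $\rho_1\in(0,\rho]$ with the following property. Whenever $e=x-x_*$ has norm at most $\rho_1$, every block allowed at $x$ satisfies
$$c\,g(x)=A^T(Ae+\xi)+\zeta,\qquad\|\xi\|\le\sin\varphi\,\|Ae\|,\qquad\|\zeta\|\le\|Ae\|^2/\rho_1.\tag{3.1}$$

The term $\zeta$ is needed because a local cone condition does not force $g$ into the range of $A^T$.

For $0\le a<\pi/2$, write $u\sim_av$ if $2\langle u,v\rangle\ge\cos a\,(\|u\|^2+\|v\|^2)$. This relation is symmetric and is preserved by a common rescaling. Expanding the square shows that
$$u\sim_a(\cos a)\,v\iff\|u-v\|\le\sin a\,\|v\|.\tag{3.2}$$

**Lemma 3.2.** *If $u\sim_av$, $v\sim_bw$ and $a+b<\pi/2$, then $u\sim_{a+b}w$.*

*Proof.* The relation $\sim_0$ is equality, so assume $a,b>0$. Expand
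$$\|\sin b\,u+\sin a\,w-\sin(a+b)\,v\|^2\ge0$$
and insert the two hypotheses. The terms in $\|v\|^2$ cancel. Since $\sin(a+b)\cos a-\sin b=\sin a\cos(a+b)$, and symmetrically in $a$ and $b$, we are left with
$$2\sin a\sin b\,\langle u,w\rangle\ge\sin a\sin b\cos(a+b)\,(\|u\|^2+\|w\|^2).\qquad\square$$

**Proposition 3.3.** *Let $b=\arccos\sqrt\vartheta$ and $\eta,\nu<1$. Hypothesis 3.1 holds in each of the following cases, provided $\varphi<\pi/2$.*

1. *(RI) holds and $\varphi=2\arcsin\nu+b$.*
2. *(TC) holds and $\varphi=3\arcsin\eta+b$.*
3. *Either (CC) holds, or (TC) holds and the blocks are full; and $\cos\varphi<\sqrt\vartheta\,(1-\eta)^2/(1+\eta)^2$.*

*The numbers $c$ and $\rho_1/\rho$ depend only on $\varphi$, $\vartheta$ and $\eta$ or $\nu$.*

*Proof.* Write $F=F(x)$, and let $f$ be $F$ with the entries outside $J$ set to zero. Then $g=F'(x)^Tf$, and $f\sim_b(\cos b)F$ by (2.1) and (3.2).

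(1) Let $a=\arcsin\nu$. We have $g=A^Tv$ with $v=R_x^Tf\sim_a(\cos a)f$. Integrating (RI) along a segment gives $\|F-Ae\|\le\nu\|Ae\|$, that is, $F\sim_a(\cos a)Ae$. By Lemma 3.2, $v\sim_\varphi tAe$ with $t=\cos^2a\cos b$. So (3.1) holds with $c=\cos\varphi/t$ and $\zeta=0$.

For the other two cases we need the following fact. If $\langle u,w\rangle\le c_1\|Aw\|+c_2\|w\|$ for all $w$, then
$$u=A^Tv+\zeta\quad\text{with }\|v\|\le c_1,\ \|\zeta\|\le c_2.\tag{3.3}$$
Indeed, $c_1\|Aw\|+c_2\|w\|$ is the support function of the compact convex set of such vectors.

Let $a=\arcsin\eta$. Condition (TC), with the derivative taken at $x_*$, gives
$$\|Ae-F\|\le\eta\|F\|.\tag{3.4}$$
For $\|w\|=\rho$ put $Y=F(x_*+w)$, so that also $\|Aw-Y\|\le\eta\|Y\|$. Write $w=(w-e)+e$ and apply (TC) twice with the derivative at $x$:
$$\|F'(x)w-Y\|\le\eta\|Y-F\|+\eta\|F\|\le\eta\|Y\|+2\|F\|.$$
Consequently
$$F'(x)w=Y_1+Y_2,\qquad\|Y_1-Y\|\le\eta\|Y\|,\qquad\|Y_2\|\le2\|F\|\,\|w\|/\rho.\tag{3.5}$$

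(2) Since $Y_1\sim_a(\cos a)Y\sim_aAw$, we have $\|\cos2a\,Y_1-Aw\|\le\sin2a\,\|Aw\|$. Hence
$$\langle\cos2a\;g-A^Tf,\,w\rangle\le\sin2a\,\|f\|\,\|Aw\|+2\|F\|^2\|w\|/\rho ,$$
and by homogeneity this holds for all $w$. By (3.3), $\cos2a\;g=A^Tv+\zeta_1$ with $v\sim_{2a}(\cos2a)f$ and $\|\zeta_1\|\le2\|F\|^2/\rho$.

By (3.4), $F\sim_aAe/\cos a$. Thus $v\sim_\varphi tAe$ with $t=\cos2a\cos b/\cos a$. Multiply by $\cos\varphi/t$ and use $\|F\|\le\|Ae\|/(1-\eta)$. This gives (3.1) for small $\rho_1/\rho$.

(3) Let $M=(1+\eta)/(1-\eta)$, so that $\|Y_1\|\le M\|Aw\|$. By (3.3) and (3.5), $g=A^Tv+\zeta_1$ with $\|v\|\le M\|f\|$ and $\|\zeta_1\|\le2\|F\|^2/\rho$. The cone condition for $F_J$ gives $\langle g,e\rangle\ge(1-\eta)\|f\|^2$. Therefore
$$\langle v,Ae\rangle\ge t\|f\|^2,\qquad t=1-\eta-\frac{2\rho_1}{\vartheta\rho},$$
and $t>0$ for small $\rho_1/\rho$. With $c=t/M^2$,
$$\|cv-Ae\|^2\le\|Ae\|^2-\frac{t^2}{M^2}\|f\|^2\le\Big(1-\frac{\vartheta t^2}{M^2(1+\eta)^2}\Big)\|Ae\|^2 .$$
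As $\rho_1/\rho\to0$, the bracket tends to $1-\vartheta M^{-4}<\sin^2\varphi$. The bound on $\zeta=c\zeta_1$ also holds for small $\rho_1/\rho$. $\square$

In all three cases $\|F(x)\|$ and $\|Ae\|$ are comparable. In particular, the solutions in $B_\rho(x_*)$ are exactly the points of $x_*+\ker A$ in that ball.

### 3.1. Convergence analysis of Algorithm 1

Assume Hypothesis 3.1. Fix $p\in(p(\varphi),2)$ and an angle $\varphi_1$ with $\varphi<\varphi_1<\pi-\pi/p$. In the rest of this section, $C$ denotes constants that depend only on $\varphi$ and $p$.

For $N\ge2$ and $0<\lambda\le2$, define
$$W(y)=\sum_j\frac{w_j}{t_j+y},\qquad \ell(z)=\frac{\tau\lambda zW(1-z)}{1-z},$$
$$S(z)=\frac1{(1-z)(1+\ell(z))}=\sum_kS_k(\lambda)z^k,\qquad T(z)=\frac{\ell(z)}{1+\ell(z)}=\sum_kT_k(\lambda)z^k .$$
Note that $S_0=1$ and $T_0=0$. Put $r=1-1/N$, so that $r^k\ge1/4$ for $k\le N$.

**Lemma 3.4.** *There are $q,H,\tau$, depending only on $\varphi$ and $p$, such that $S$ and $T$ are holomorphic on $|z|\le r$ and $|T|\le1/\sin\varphi_1$ there. Moreover,*
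$$\sum_{k\le N}S_k^2\le C\lambda^{-1/s},\qquad\max_{k\le N}|S_k|\le C,\qquad\sum_{k\le N}T_k^2+\max_{k\le N}|T_k|\le C\lambda^{1/s}.\tag{3.6}$$

*Proof.* Choose $\epsilon\in(0,\frac12]$ with $s\pi/2+2\arcsin\epsilon\le\pi-\varphi_1$. Let $\operatorname{Re}y\ge0$ and $1/N\le|y|\le2$. Then
$$y^{-\gamma}=\frac{\sin\pi\gamma}\pi\int_0^\infty\frac{t^{-\gamma}}{t+y}\,dt,\qquad|t+y|\ge\max(t,|y|).$$
On $[t_j,qt_j]$, replacing $1/(t+y)$ by $1/(t_j+y)$ changes it by at most $(q-1)/|t+y|$. The total error from these replacements is at most $C(q-1)|y|^{-\gamma}$. The omitted values of $t$ lie below $q/(HN)$ or above $H$, and they contribute at most $C\big((q/H)^{1-\gamma}+H^{-\gamma}\big)|y|^{-\gamma}$. For $q$ close to 1 and $H$ large, we therefore have $|y^\gamma W(y)-1|\le\epsilon$. Hence, on $|z|\le r$,
$$\ell(z)=\tau\lambda z(1-z)^{-s}(1+\epsilon(z)),\qquad|\epsilon(z)|\le\epsilon .$$

Take $\tau=\epsilon^2/6$. If $|\ell|>\frac12$, then $|1-z|^s<6\tau$, so $|1-z|<\epsilon$ and $|\arg z|\le\arcsin\epsilon$. It follows that $|\arg\ell|\le\pi-\varphi_1$, and thus $|1+\ell|\ge\sin\varphi_1\,|\ell|$. If $|\ell|\le\frac12$, then $|1+\ell|\ge\frac12$. In both cases
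$$|1+\ell|\ge\sin\varphi_1\,\max(|\ell|,\tfrac12).$$
This proves the first two assertions.

On the circle $z=re^{i\omega}$, $|\omega|\le\pi$, the same inequality gives
$$|T|\le C\min(1,\lambda|1-z|^{-s}),\qquad |S|\le C\min\big(|1-z|^{-1},\,|1-z|^{s-1}/\lambda\big).$$
Since $|1-z|\ge|\omega|/\pi$, we obtain
$$|T|\le C\min(1,\lambda|\omega|^{-s}),\qquad|S|\le C\min(|\omega|^{-1},\lambda^{-1/s}).$$
As $s>1$, integration yields $\int(|T|+|T|^2)\,d\omega\le C\lambda^{1/s}$ and $\int|S|^2d\omega\le C\lambda^{-1/s}$. Parseval's identity and Cauchy's formula give the first and third bounds in (3.6).

Finally, $(1-z)S=1-T$, so $S_j-S_{j-1}=-T_j$ for $j\ge1$. By Cauchy–Schwarz,
$$S_k^2=1-\sum_{j=1}^kT_j(S_j+S_{j-1})\le C.\qquad\square$$

For an anchor $\bar x$, put
$$B_\mu=(A^TA+\mu^2I)^{1/2},\qquad b_\mu=\mu^2\|B_\mu^{-1}(\bar x-x_*)\|\le\mu\|\bar x-x_*\|.$$

**Lemma 3.5.** *There is $C_1\ge1$, depending only on $\varphi$ and $p$, with the following property. For each $K\ge2$ there is $\epsilon_1=\epsilon_1(\varphi,p,K)>0$ such that, if*
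$$\|B_\mu(y-x_*)\|+b_\mu\le\epsilon_1\mu\rho_1,$$
*then all iterates of $\operatorname{Stage}(y,\bar x,\mu)$ lie within $\rho_1$ of $x_*$, and the output $y^+$ satisfies*
$$\|B_\mu(y^+-x_*)\|\le C_1\big(K^{-1/2}\|B_\mu(y-x_*)\|+b_\mu\big).$$

*Proof.* Write $B=B_\mu$, $e_k=x_k-x_*$ and $\sigma=\mu^p$. Every eigenvalue $\lambda$ of $B^2$ lies in $[\mu^2,2]$, so
$$\lambda^{-1/s}\le1/\sigma,\qquad\lambda^{1/s-1}\le\sigma/\mu^2.\tag{3.7}$$
Suppose that $1\le k\le N$ and $\|e_j\|\le\rho_1$ for $j<k$. For these $j$, (3.1) gives
$$h_j=B^2e_j+Bd_j+\zeta_j,\qquad d_j=B^{-1}A^T\xi_j-\mu^2B^{-1}(\bar x-x_*).$$
Here $\|d_j\|\le\sin\varphi\,\|Be_j\|+b_\mu$.

In terms of generating functions, the iteration reads $(1-z)\hat e=e_0-\tau zW(1-z)\hat h$. Solving it in an eigenbasis of $B^2$ gives, for $i\le k$,
$$e_i=S_i(B^2)e_0-\sum_{j<i}T_{i-j}(B^2)\big(B^{-1}d_j+B^{-2}\zeta_j\big).\tag{3.8}$$
Define
$$U_k=\Big(\sum_{i\le k}r^{2i}\|Be_i\|^2\Big)^{1/2},\qquad Z=\sigma^{-1/2}\|Be_0\|+N^{1/2}b_\mu .$$
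By (3.1), $\sum_{j<k}\|\zeta_j\|\le16U_{k-1}^2/\rho_1$.

Multiply (3.8) by $r^iB$ and take the $\ell^2$ norm over $i\le k$. There are three contributions.

- The initial term contributes at most $C\sigma^{-1/2}\|Be_0\|$, by (3.6) and (3.7).
- The $d_j$ contribute at most $(\sin\varphi\;U_{k-1}+N^{1/2}b_\mu)/\sin\varphi_1$, by Parseval's identity and the bound on $|T|$.
- Each $\zeta_j$ contributes at most $C\sqrt\sigma\,\|\zeta_j\|/\mu$, by (3.6) and (3.7).

With $\omega_0=\sin\varphi/\sin\varphi_1<1$ and a constant $C_0\ge1$, we obtain
$$U_k\le\omega_0U_{k-1}+C_0Z+C_0\frac{\sqrt\sigma}{\mu\rho_1}U_{k-1}^2.\tag{3.9}$$
Next we estimate (3.8) at $i=k$. We use Cauchy–Schwarz in each eigendirection for the $d_j$, and the bounds on $\max|S_k|$ and $\max|T_k|$ for the other terms. This gives
$$\|e_k\|\le C\frac{\sqrt\sigma}\mu\Big(Z+U_{k-1}+\frac{\sqrt\sigma}{\mu\rho_1}U_{k-1}^2\Big).\tag{3.10}$$

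Since $K\le\sigma N\le K+1$, the hypothesis gives $\sqrt\sigma Z/(\mu\rho_1)\le\epsilon_1\sqrt{K+1}$. Also $U_0\le Z$ and $\|e_0\|\le\epsilon_1\rho_1$. Let $C_2=2C_0/(1-\omega_0)$. For small $\epsilon_1$, induction with (3.9) and (3.10) shows that $U_k\le C_2Z$ and $\|e_k\|\le\rho_1$ for all $k\le N$. Finally,
$$\|B(y^+-x_*)\|\le4N^{-1/2}U_{N-1}\le4C_2\big(K^{-1/2}\|Be_0\|+b_\mu\big).\qquad\square$$

### 3.2. Convergence analysis of Algorithm 2

**Theorem 3.6.** *Assume Hypothesis 3.1 and let $p(\varphi)<p<2$. Take $c$ from (3.1), $q,H,\tau$ from Lemma 3.4, and $K=64C_1^2$. There is $\epsilon_0=\epsilon_0(\varphi,p)>0$ such that, if $R=\|x_0-x_*\|\le\epsilon_0\rho_1$, all iterates of Algorithm 2 lie within $\rho_1$ of $x_*$ and the following hold.*

1. *With input $\kappa=\infty$, the output $y$ of a stage that ends after $k$ steps in total satisfies $\|A(y-x_*)\|\le CR\,k^{-1/p}$.*
2. *With finite $\kappa$, each pass through step 2 takes at most $C\kappa^p$ steps and at least halves the distance from the anchor to $x_*+\ker A$. The anchors converge geometrically to a point of this set.*
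3. *If in addition $\ker A\subseteq\ker F'(x)$ on the ball, the limit is the point of $x_*+\ker A$ nearest to $x_0$.*

*Proof.* Consider a pass with anchor $\bar x$. We claim that each stage starts with $\|B_\mu(y-x_*)\|\le8C_1b_\mu$ and ends with
$$\|B_\mu(y^+-x_*)\|\le2C_1b_\mu.\tag{3.11}$$
The starting bound holds for $\mu=1$, because $y=\bar x$ and $\|B_1^2\|\le2$. If $(8C_1+1)\|\bar x-x_*\|\le\epsilon_1\rho_1$, the starting bound makes Lemma 3.5 applicable, and (3.11) follows. The inequalities $\|B_{\mu/2}v\|\le\|B_\mu v\|$ and $b_\mu\le4b_{\mu/2}$ then give the starting bound for the next stage. This proves the claim.

The stages down to level $\mu$ use at most $C\mu^{-p}$ steps. Since $b_\mu\le\mu R$, (3.11) proves (1).

Hypothesis 3.1 remains true, with radius $\rho_1/2$, if $x_*$ is replaced by any point of $x_*+\ker A$ within $\rho_1/2$ of it. We apply the claim with the orthogonal projection $\bar x_*$ of $\bar x$ onto $x_*+\ker A$. Since $\bar x-\bar x_*\perp\ker A$, we have $b_\mu\le\mu^2\kappa\|\bar x-\bar x_*\|$. At the last stage of the pass, (3.11) gives
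$$\|y^+-\bar x_*\|\le2C_1\mu\kappa\,\|\bar x-\bar x_*\|\le\tfrac12\|\bar x-\bar x_*\|.$$
So the distance is halved, and the projection moves by at most half of the old distance. By induction, all projections stay within $2R$ of $x_*$. For small $\epsilon_0$ the argument therefore applies to every pass, which proves (2).

Under the kernel condition, every update is orthogonal to $\ker A$. The projection then never moves, which proves (3). $\square$

By Proposition 3.3(3), some $p<2$ is available under (CC) for every $\eta<1$ and every $\vartheta>0$. This answers question (i).

## 4. Worst-case systems

All blocks in this section are full. Fix $\varphi\in(0,\pi/2)$, $\kappa\ge5$ and $N\ge1$, and put
$$E=\exp\big(-4N\kappa^{-p(\varphi)}\big).$$
We identify a complex diagonal matrix with a real matrix of twice the size, so that transposition is complex conjugation.

**Lemma 4.1.** *There are a complex diagonal matrix $\Lambda$ and a unit vector $e_0$ with the following properties. The diagonal entries satisfy $\operatorname{Re}\lambda\ge\kappa^{-2}$, $|\lambda|\le1$ and $|\arg\lambda|\le\varphi$. Every polynomial $P$ of degree at most $N$ with $P(0)=1$ satisfies $\|P(\Lambda)e_0\|\ge E$.*

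*Proof.* Let $s=2/p(\varphi)=2-2\varphi/\pi$ and
$$\lambda(z)=\kappa^{-2}-2^{-s}(1-\kappa^{-2})\frac{(1-z)^s}{z}.$$
For $z=e^{i\omega}$ with $0\le\omega\le2\pi$,
$$-\frac{(1-z)^s}{z}=\Big(2\sin\frac\omega2\Big)^se^{i\varphi(1-\omega/\pi)}.$$
So $\lambda(z)$ obeys the three constraints on the unit circle.

The function $\lambda$ changes sign on $(0,1)$, and hence has a zero $z_0$ there. It satisfies
$$1-z_0\le2(\kappa^2-1)^{-1/s}\le\tfrac{25}{12}\kappa^{-p(\varphi)}\le\tfrac5{12}.$$
Since $\log(1/z_0)\le(1-z_0)/z_0$, we get $z_0^N\ge E$.

The function $z^NP(\lambda(z))$ is holomorphic in the unit disc and continuous on its closure. Its value $z_0^N$ at $z_0$ is its average over the circle with respect to the Poisson measure. By Carathéodory's theorem, some finitely supported probability measure $\sum_i\pi_i\delta_{z_i}$ on the circle gives the same averages of $z^N\lambda(z)^j$ for $0\le j\le N$. Hence $\sum_i\pi_i|P(\lambda(z_i))|^2\ge z_0^{2N}$. Take $\Lambda=\operatorname{diag}(\lambda(z_i))$ and $e_0=(\sqrt{\pi_i})_i$. $\square$

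Let $d$ be the real dimension, and put $V_k=\operatorname{span}_{\mathbb R}\{\Lambda e_0,\dots,\Lambda^ke_0\}$, with $V_0=\{0\}$. By Lemma 4.1,
$$\|x\|\ge E\quad\text{for all }x\in e_0+V_N.\tag{4.1}$$

Both constructions below use a slowly varying cutoff. For any $\delta,t_0>0$ there is a smooth nonincreasing $\chi:[0,\infty)\to[0,1]$ with
$$\chi=1\text{ near }0,\qquad\chi=0\text{ on }[t_0,\infty),\qquad|t\chi'(t)|\le\delta.\tag{4.2}$$
A smooth step function of $\delta\log t$ has these properties.

### 4.1. One system that is hard for all parameter choices

**Theorem 4.2.** *Let $\varphi<\varphi'<\pi/2$ and $\eta>\sin\varphi/\cos^2\varphi$. There is a $C^\infty$ map $F:\mathbb R^d\to\mathbb R^d$ with the unique zero $x_*=0$, such that the singular values of $F'(0)$ lie in $[1/\kappa,1]$. On the whole space it satisfies (TC) with constant $\eta$, and (3.1) with angle $\varphi'$ and $\zeta=0$. Moreover:*

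1. *Every sequence (1.3) with $x_0=e_0$ has $\|x_k-x_*\|\ge E$ for $k\le N$.*
2. *Fix $\rho\ge1$. Consider a randomized algorithm that makes $N$ queries for the residual norm and the full direction $g$, and whose queries and output have norm at most $\rho$. For large $n$ there is $U\in\mathbb R^{n\times d}$ with $U^TU=I$ such that, on the system $F(e_0+U^Tx)=0$, the output is at distance at least $E/2$ from the solution set with probability at least $0.99$.*

The system in (2) inherits (TC), (3.1) and the nonzero singular values. Its solution set is at distance 1 from the origin.

*Proof.* **Oblique projections.** Put $A=(\operatorname{Re}\Lambda)^{1/2}$ and $\Omega=A^{-1}\Lambda A^{-1}$. Then $\Omega-I$ is skew-symmetric and $\|\Omega\|\le\sec\varphi$. Let $Y_k=A(\mathbb Re_0+V_k)$ for $0\le k\le N$. Note that $A\Omega Y_k=V_{k+1}$.

For each $y$ there is a unique $y'\in Y_k$ with $\Omega y'-y\perp Y_k$. It satisfies $\|y'\|^2=\langle y,y'\rangle$, so $\|y'\|\le\|y\|$. Thus $\Pi_ky=\Omega y'$ defines a projection with range $\Omega Y_k$, kernel $Y_k^\perp$ and norm at most $\sec\varphi$. Its transpose is a projection onto $Y_k$. The ranges and kernels are nested, so
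$$\Pi_k\Pi_l=\Pi_{\min(k,l)}.\tag{4.3}$$
Let $\eta_0=\tan\varphi\sec\varphi<\eta$. For $y\in Y_k$ and $l\ge k$,
$$\Pi_ky-y\perp y,\qquad\|\Pi_ky-y\|\le\tan\varphi\,\|y\|,\qquad\|\Pi_ky-\Pi_ly\|\le\eta_0\|y\|.\tag{4.4}$$
The second relation follows from the first by Pythagoras. The third follows from $\Pi_ky-\Pi_ly=\Pi_l(\Pi_ky-y)$.

**The system.** Take $\chi$ from (4.2) with $t_0=\delta^2<E/\kappa$. We will choose $\delta$ small. The constants in $O(\cdot)$ may depend on $N$ and $\varphi$, but not on $\delta$ or $y$. Define
$$\chi_k(y)=\big(1-\chi(\|y\|)\big)\,\chi\Big(\frac{\|y-\Pi_k^Ty\|}{\|y\|}\Big),\qquad\Theta_k(y)=y-\chi_k(y)\,(y-\Pi_k^Ty),$$
$$\Theta=\Theta_0\circ\dots\circ\Theta_N,\qquad\Phi(y)=\frac{\|\Theta(y)\|}{\|y\|}\,y,\qquad F(x)=\Phi(Ax).$$
The maps $\Theta_k$ and $\Phi$ equal the identity near 0 and extend smoothly there. Hence $F'(0)=A$. With $\psi=\frac12\|\Theta\|^2=\frac12\|\Phi\|^2$, we have $g(x)=A\nabla\psi(Ax)$.

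By (4.2),
$$\|\Theta_k(y)-y\|\le\delta^2\|y\|,\qquad\Theta_k'(y)^T=(1-\chi_k)I+\chi_k\Pi_k+O(\delta).$$
Therefore $\Theta(y)$ and $\Phi(y)$ both equal $y+O(\delta^2)\|y\|$. In particular, $F$ is smooth and 0 is its only zero.

By the chain rule and (4.3), $\nabla\psi(y)$ is, up to $O(\delta)\|y\|$, a convex combination of $y$ and of vectors $\Pi_ky$ for which $\operatorname{dist}(y,Y_k)=O(\delta^2)\|y\|$. Differentiating $\Phi$ gives
$$\Phi'(y)=I+\frac{y\,(\nabla\psi(y)-y)^T}{\|y\|^2}+O(\delta).\tag{4.5}$$

**The angle and cone conditions.** For $y\ne0$ let
$$\mathcal C(y)=\operatorname{conv}\Big(\{0\}\cup\{\Pi_ky-y:\operatorname{dist}(y,Y_k)\le2\delta\|y\|\}\Big).$$
If any index occurs here, apply (4.4) to the orthogonal projection of $y$ onto the smallest such $Y_k$. This shows that, up to errors $O(\delta)\|y\|$, the elements of $\mathcal C(y)$ are orthogonal to $y$, have norm at most $\tan\varphi\,\|y\|$, and are at mutual distance at most $\eta_0\|y\|$.

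We have $\nabla\psi(y)=y+\xi+O(\delta)\|y\|$ for some $\xi\in\mathcal C(y)$. Hence
$$\|\cos^2\!\varphi\;\nabla\psi(y)-y\|\le(\sin\varphi+O(\delta))\|y\|.$$
For small $\delta$, this is (3.1) with $c=\cos^2\varphi$ and angle $\varphi'$.

Next let $\Delta=\Phi(y+v)-\Phi(y)$. We claim that
$$\Delta=v+\frac{\langle\bar\xi,v\rangle}{\|y\|^2}\,y+O(\delta)\|v\|\quad\text{for some }\bar\xi\in\mathcal C(y).\tag{4.6}$$
If $\|v\|>\delta\|y\|$, this holds with $\bar\xi=0$, because $\Phi(u)=u+O(\delta^2)\|u\|$. If $\|v\|\le\delta\|y\|$, then $\nabla\psi(u)-u$ lies within $O(\delta)\|y\|$ of $\mathcal C(y)$ for every $u$ on the segment from $y$ to $y+v$. Integrating (4.5) then proves (4.6).

Since $\xi$ and $\bar\xi$ are almost orthogonal to $y$, (4.6) implies $\|v\|=O(\|\Delta\|)$ and
$$\langle\bar\xi-\xi,v\rangle=\langle\bar\xi-\xi,\Delta\rangle+O(\delta)\|y\|\|v\|.$$
Together with (4.5), this gives
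$$\|\Delta-\Phi'(y)v\|\le\frac{|\langle\bar\xi-\xi,\Delta\rangle|}{\|y\|}+O(\delta)\|v\|\le(\eta_0+O(\delta))\|\Delta\|.$$
For $y=0$ the left side is $O(\delta^2)\|\Delta\|$. So (TC) holds for small $\delta$.

**Proof of (1).** Let $x\in e_0+V_k$ with $k\le N$, and let $y=Ax\in Y_k$. By (4.1), $\|y\|>\delta^2$. For every $l\ge k$, the map $\Theta_l$ fixes $y$ and coincides with $\Pi_l^T$ near $y$. By (4.3), $\psi(u)$ therefore depends only on $\Pi_k^Tu$ for $u$ near $y$. Its gradient there lies in $\Omega Y_k$. Thus
$$g\in V_{k+1}\quad\text{on a neighbourhood of }e_0+V_k.\tag{4.7}$$
By induction, every sequence (1.3) has $x_k\in e_0+V_k$, and (4.1) applies.

**Proof of (2).** Let $f(u)=\frac12\|F(e_0+u)\|^2$, and let $P_k$ be the orthogonal projection onto $V_k$. By (4.7) and compactness, there is $\delta'\in(0,E/2)$ such that, for each $k\le N$, we have $f=f\circ P_{k+1}$ near every $u$ with $\|u\|\le\rho$ and $\|u-P_ku\|\le\delta'$.

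Draw $U$ uniformly. Answer the query $x_k$, for $0\le k<N$, using $x\mapsto f(P_{k+1}U^Tx)$ in place of $f(U^Tx)$, and call the output $x_N$. Then $x_k$ depends only on $UP_k$ and the random seed. Conditionally on these, $U$ maps each unit vector of $V_k^\perp$ to a uniform unit vector in a space of dimension at least $n-d$. Hence
$$\mathbb E\,\|(I-P_k)U^Tx_k\|^2\le\frac{d\rho^2}{n-d}.$$
For large $n$, with probability at least $0.99$, all $N+1$ of these norms are at most $\delta'$. On this event all the answers were the true ones, and $\|e_0+U^Tx_N\|\ge E-\delta'$ by (4.1). The left side is the distance from $x_N$ to the solution set. Averaging over $U$ gives a fixed $U$ with the stated property. $\square$

Part (1) covers exact line searches and the ideal parameters considered in [1, Section 2.2], which are computed from $x_*$. It also shows that the exponent $p(\varphi)$ in Theorem 3.6(2) cannot be lowered. Taking $\kappa=5N^{1/p(\varphi)}$ gives $\|F(x_k)\|\ge c_0N^{-1/p(\varphi)}$ for $k\le N$, with an absolute constant $c_0>0$. So the exponent in Theorem 3.6(1) cannot be improved either.

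### 4.2. Sharper bounds for deterministic methods

Against a deterministic method, the Jacobian has to be prescribed at only finitely many points.

**Lemma 4.3.** *Let $y_j$ be finitely many distinct points, and let $Q,R_j$ be square matrices with $\|Q-I\|\le\eta'$ and $\|R_j-I\|\le\eta'$, where $\eta'<\eta<1$. There is a $C^\infty$ map $\Phi$ with $\Phi(y_j)=Qy_j$, $\Phi'(y_j)=R_j$ and $\|\Phi'-I\|\le\eta$ everywhere. If $Q=I$, it can be chosen to satisfy (TC) with constant $\eta$ on the whole space.*

*Proof.* Take $\chi$ from (4.2), with $\delta<1$ and with $t_0$ so small that the points are more than $3t_0/\delta$ apart. Set
$$\Phi(y)=Qy+\sum_j\chi(\|y-y_j\|)\,(R_j-Q)(y-y_j).$$
The interpolation conditions hold. Each $\Phi'(y)$ is within $O(\delta)$ of a convex combination of $Q$ and one $R_j$, which gives the derivative bound for small $\delta$.

Now let $Q=I$, and fix $y$ and $v$. We claim that there are a matrix $D$ with $\|D\|\le\eta'$ and numbers $0\le\bar\chi\le\chi_0\le1$ such that
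$$\Phi'(y)=I+\chi_0D+O(\delta),\qquad\Phi(y+v)-\Phi(y)=(I+\bar\chi D)v+O(\delta)\|v\|.$$
If $\|v\|\ge t_0/\delta$, take $\bar\chi=0$, since $\|\Phi(u)-u\|\le t_0$ everywhere.

Otherwise, at most one $y_j$ lies within $t_0$ of $y$ or $y+v$. If there is none, the claim is trivial. If there is one, let $t_1\le t_2$ be its distances from the two points. Take $D=R_j-I$, $\chi_0=\chi(\|y-y_j\|)$ and $\bar\chi=\chi(t_2)$. The error in the second formula is at most
$$t_1\big(\chi(t_1)-\chi(t_2)\big)\le\delta\,(t_2-t_1)\le\delta\|v\|.$$

By the claim, the left side of (TC) is at most $((1-\bar\chi)\eta'+O(\delta))\|v\|$, while
$$\|\Phi(y+v)-\Phi(y)\|\ge(1-\bar\chi\eta'-O(\delta))\|v\|.$$
Since $1-\bar\chi\eta'\ge\max(1-\bar\chi,\,1-\eta')$, the ratio is at most $\eta$ for small $\delta$. $\square$

**Theorem 4.4.** *Consider one of the following three classes:*

- *(a) (TC) with $\sin\varphi<\eta<1$;*
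- *(b) (RI) with $\sin(\varphi/2)<\nu<1$;*
- *(c) (CC) with $\frac\pi2\sin\varphi<\eta<1$.*

*For every deterministic span method there is a $C^\infty$ system that belongs to the class on the whole space, has a unique solution $x_*$, and has the singular values of $F'(x_*)$ in $[1/\kappa,1]$, such that $\|x_0-x_*\|=1$ and $\|x_k-x_*\|\ge E$ for $k\le N$.*

*Proof.* Put $A_0=|\Lambda|^{1/2}$, $\Omega=\Lambda/|\Lambda|$, $x_*=0$ and $x_0=e_0$. We first run the method for $N$ steps with prescribed answers, chosen so that $g(x_k)$ is a multiple of $\Lambda x_k$. Then $x_k\in e_0+V_k$, and $\|x_k\|\ge E$ by (4.1). Afterwards we construct a system that gives exactly these answers.

(a), (b). Answer a query $x$ with the value $QA_0x$ and the Jacobian $RA_0$. In case (a) take $Q=I$ and $R=\cos\varphi\;\Omega^T$. In case (b) take $Q=\cos(\varphi/2)\,\Omega^{1/2}$ and $R=Q^T$. In both cases $g=A_0R^TQA_0x$ is a multiple of $\Lambda x$.

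For $|t|\le a<\pi/2$ we have $|\cos a\;e^{it}-1|\le\sin a$. So $Q$ and $R$ are within $\sin\varphi$ of $I$ in case (a), and within $\sin(\varphi/2)$ in case (b). Apply Lemma 4.3 with derivative $R$ at the points $A_0x_k\neq0$ and derivative $I$ at 0. The system $F(x)=\Phi(A_0x)$ has the required properties.

(c). Choose $\eta'<\eta$ with $\sin\varphi<2\eta'/\pi$. We need a matrix $G\in\mathbb R^{m\times d}$, with rows $G_i$, such that $G^TG=I$, any $d$ rows are independent, and
$$\eta'\sum_{i\notin\mathcal I}|G_iy|\,|G_iw|\ge\sin\varphi+\sum_{i\in\mathcal I}\|G_i\|^2\tag{4.8}$$
for all unit vectors $y,w$ and all index sets with $|\mathcal I|\le(N+1)d$.

To find $G$, take independent standard Gaussian rows divided by $\sqrt m$. Standard normal variables $X,X'$ with correlation $t$ satisfy
$$\mathbb E|XX'|=\frac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)\ge\frac2\pi .$$
As $m\to\infty$ with $d$ fixed, the sums $\sum_i|G_iy||G_iw|$ converge almost surely to these expectations, uniformly over unit $y,w$. Also $G^TG\to I$ and $\max_i\|G_i\|\to0$. Replacing $G$ by $G(G^TG)^{-1/2}$ gives the required matrix for large $m$.

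At a query $x$, put $y=A_0x$. Answer with the value $Gy$ and the Jacobian $\operatorname{diag}(1+a_i)\,GA_0$, where $|a_i|\le\eta'$. A repeated query receives its earlier answer.

For a new query, let $\mathcal I$ consist of the rows for which $G_iy$ is zero or equals its value at an earlier query. Since any $d$ rows are independent, $|\mathcal I|\le(N+1)d$. For $i\in\mathcal I$, let $a_i$ be zero or its earlier value, respectively. Choose the remaining $a_i$ so that
$$\sum_ia_i\,(G_iy)\,G_i^T=(\cos\varphi\;\Omega-I)\,y .$$
This is possible. The attainable sums over $i\notin\mathcal I$ form a compact convex set with support function $\eta'\sum_{i\notin\mathcal I}|G_iy||G_iw|$. By (4.8), this set contains the ball of radius $(\sin\varphi+\sum_{i\in\mathcal I}\|G_i\|^2)\|y\|$ around 0. With this choice, $g(x)=\cos\varphi\;\Lambda x$.

For each row we have now prescribed consistent slopes $1+a_i$ at finitely many real points, and we prescribe slope 1 at 0. Lemma 4.3 in dimension one gives a function $\Phi_i$ with these slopes that fixes these points and satisfies (TC). Take $F_i(x)=\Phi_i(G_iA_0x)$. This system satisfies (CC), and $F'(0)=GA_0$ has the same singular values as $A_0$. $\square$

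For $\eta<1/2$, the systems in case (c) satisfy the standing hypothesis of [1]. This answers question (ii).

*Proof of Theorem 1.1.* The upper bounds follow from Proposition 3.3 with $\vartheta=1$ and Theorem 3.6(2). By Theorem 4.4, halving the error requires at least $\frac{\log2}{4}\kappa^{p(\varphi)}$ steps in the worst case. Letting $\varphi$ increase to the limit allowed in each class gives the lower bounds. $\square$

## 5. Concluding remarks

Under the tangential cone condition alone, momentum always gains a power of the condition number, but for $\eta>0$ it cannot gain the full power available for linear systems. The optimal exponent is determined exactly under range invariance and under Hypothesis 3.1.

The lower bounds concern methods built from the directions $g$. They do not restrict other row weights or products of a frozen Jacobian with arbitrary vectors. The hard systems also have large second derivatives, which the cone condition permits. The constants in Algorithm 2 have not been optimized, and we make no claim about its practical performance.

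Three questions remain open. The first is the exact value of $p_*$ under (TC) and (CC), where Theorem 1.1 determines $p_*-1$ only up to a constant factor. The second is whether randomization can lower the exponents of Theorem 4.4. The third is whether the single momentum term in (1.2), with suitably varying parameters, already achieves an exponent below 2.
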